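# Accelerated First-Order Algorithms for 0/1 D-optimality and Maximum-Entropy Sampling Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound algorithms for the 0/1 D-optimality problem and the Maximum-Entropy Sampling problem rely on log-determinant relaxations. The known data-independent error bounds for $k$ steps of a first-order method on such problems are of order $1/k$. We give a deterministic algorithm whose error is of order $1/k^2$ on every instance, up to logarithmic factors. For selecting $s$ of $n$ points, it computes the natural and factorization bounds to absolute accuracy $\varepsilon$ with $\tilde O(\sqrt{s/\varepsilon})$ grad evaluations, and the linx bound with $\tilde O(\sqrt{n/\varepsilon})$. It also computes the NLP bound at an accelerated rate, which answers a question of Ponte, Fampa, Lee and Xu. For maximizing the log-determinant of a convex combination of positive-semidefinite matrices of order $m$, it needs $\tilde O(\sqrt{m/\varepsilon})$ gradient evaluations. We prove that this is optimal for deterministic methods, up to logarithmic factors.

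## 1 Introduction

Two basic problems of experimental design ask for a subset that maximizes a determinant. In the 0/1 D-optimality problem (D-Opt), we choose $s$ of $n$ design points in $\mathbb R^m$, and the determinant is that of their information matrix. In the maximum-entropy sampling problem (MESP), we choose an order-$s$ principal submatrix of an order-$n$ covariance matrix; see [11]. Both problems are solved by B&B (branch-and-bound), which computes a convex relaxation to a modest absolute accuracy at every node.

First-order methods suit this task, because an iteration needs only a factorization of the matrix inside the determinant. Ponte, Fampa, Lee and Xu [24] developed ADMM algorithms for several of the relaxations and found them effective, given a well-chosen penalty parameter. They point out that standard theory does not certify fast convergence for these algorithms. They also ask for a fast first-order method for the "NLP bound", to which their approach does not apply.

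A basic obstacle is that the curvature of $\log\det$ is unbounded, so the usual accelerated rates involve a condition number of the instance. We show that acceleration is possible without one.

**Brief literature review.** For continuous D-optimal design, data-independent rates of order $1/k$ are known for Frank–Wolfe methods [15, 26], for the multiplicative algorithm [6, 7], and for Bregman gradient methods under relative smoothness [5, 19]. The multiplicative algorithm has error $O(m\log n/k)$. Faster convergence after an instance-dependent initial phase is established in [17]. Hanzely, Richtárik and Xiao [13] observed a $1/k^2$ rate for accelerated Bregman methods on D-optimal design and on Poisson likelihoods, but their bound for that rate contains a factor that is known only after the run. Dragomir, Taylor, d'Aspremont and Bolte [10] proved that relative smoothness alone does not permit a rate better than $1/k$. For MESP, the relaxations that we treat are the NLP bound [3], the linx bound [2] and the factorization bound [22]. A Frank–Wolfe method for the last of these, with a data-dependent constant, is analyzed in [18].

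Our algorithm builds on the accelerated mirror scheme of Auslender and Teboulle [4]. Our analysis keeps a Bregman term that is usually discarded, as is done for Euclidean problems in [16]. Nonnegativity has been used to obtain scale-free acceleration for packing problems [1, 8] and for least squares [9]; in particular, [1] treats large gradient components separately. Our doubling loops are in the spirit of Young's monotone algorithms [25].

**Organization and contributions.** In §2, we present the algorithm for a general log-determinant problem, and we prove the $1/k^2$ rate (Theorem 5). In §3, we treat designs on the simplex, prove a matching lower bound for them, and then treat the natural bound. In §4, we treat three bounds for MESP. In §5, we discuss what remains open. Our bounds for absolute accuracy $\varepsilon$ are as follows.

| Problem | Gradient evaluations |
|---|---|
| designs on the simplex | $\tilde\Theta(\sqrt{m/\varepsilon})$ |
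| natural bound ($s\ge m$) | $\tilde O(\sqrt{s/\varepsilon})$ |
| linx bound | $\tilde O(\sqrt{n/\varepsilon})$ |
| factorization bound | $\tilde O(\sqrt{s/\varepsilon})$ |
| NLP bound | $\tilde O(\kappa\sqrt{n/\varepsilon})$ |

Here $\kappa$ is an explicit function of the parameters of the NLP bound. Otherwise, none of these counts depends on the entries of the data, even logarithmically. The algorithm has no parameter to tune, and it returns a dual solution, as B&B requires.

There are two main ideas. Lemma 1 shows that the usually discarded Bregman term pays for all of the curvature that the entropy cannot pay for, provided that no coordinate of the mirror iterate more than doubles. Lemma 3 handles the coordinates that try to grow faster, with logarithmically many extra gradient evaluations. Both use more than relative smoothness, so there is no conflict with [10].

**Notation.** We write $\mathbf e$ for an all-one vector, $\mathbb S^m_+$ for the positive-semidefinite matrices of order $m$, $\operatorname{ldet}$ for $\log\det$, and $P\bullet Q:=\operatorname{Tr}(P^\top Q)$. For symmetric $P$, we obtain $P_+$ by replacing its negative eigenvalues by zero. Inequalities, minima, absolute values and powers of vectors are componentwise. We assume $0<\varepsilon\le1$, and $\tilde O$ hides powers of $\log(2mn/\varepsilon)$ and, in §4.3, of $\log 2\kappa$. We work in exact arithmetic, and we regard eigendecompositions and univariate concave maximizations as exact.

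## 2 An Accelerated Algorithm for Log-Determinant Maximization

It is convenient to record each variable $x_i\in[0,1]$ together with its complement. So we let
$$\mathcal P:=\{x\in\mathbb R^{2n}_+ : x_i+x_{n+i}=1,\ i=1,\dots,n\}.$$
We call $\{i,n+i\}$ a *pair*, and we write $j'$ for the other index in the pair containing $j$. Given $A_0,A_1,\dots,A_{2n}\in\mathbb S^m_+$, let
$$\mathcal A(v):=\sum_{j=1}^{2n}v_jA_j,\qquad M(v):=A_0+\mathcal A(v).$$
We assume that $M(v)\succ0$ for $v>0$. Let $\varphi(x):=\sum_{i=1}^n\varphi_i(x_i)$, where each $\varphi_i$ is convex and continuous on $[0,1]$. We consider
$$\max\{\Phi(x,Y):=\operatorname{ldet}(M(x)+Y)-\operatorname{Tr}Y-\varphi(x)\ :\ x\in\mathcal P,\ Y\in\mathcal Y\},\tag{P}$$
where $\mathcal Y$ is either $\{0\}$ or $\mathbb S^m_+$. The second choice is needed only for the factorization bound. We fix $L\ge1$ such that
$$\operatorname{rank}A_j\le L\quad(1\le j\le 2n),\qquad \max\varphi_i-\min\varphi_i\le L\quad(1\le i\le n).$$

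We call $\Theta\succ0$ *admissible* if $\mathcal Y=\{0\}$ or $\Theta\preceq I$. Because $\operatorname{ldet}P\le\Theta\bullet P-\operatorname{ldet}\Theta-m$, every admissible $\Theta$ gives the upper bound
$$\Phi(w,Y)\le G_\Theta(w):=\Theta\bullet M(w)-\operatorname{ldet}\Theta-m-\varphi(w)\qquad(w\in\mathcal P,\ Y\in\mathcal Y).\tag{1}$$
When $\mathcal Y=\mathbb S^m_+$, equality holds for $Y=(I-M(w))_+$ and $\Theta=(M(w)+Y)^{-1}$, so this $Y$ is optimal for $w$.

For $P\succ0$, we define $\tau(P)\in\mathbb R^{2n}_+$ by $\tau_j(P):=P^{-1}\bullet A_j$. A *gradient evaluation* is the computation of $\tau(M(v)+Y)$ for some $v>0$, not necessarily in $\mathcal P$. For rank-one $A_1,\dots,A_{2n}$, it costs $O(nm^2+m^3)$ operations. We use three elementary facts:
$$\tau(P')\le\tau(P)\ \text{ if } P\preceq P',\qquad\text{and}\qquad\tau(cP)=\tau(P)/c\ \text{ for } c>0;\tag{2}$$
$$v_j\,\tau_j(P)\le L\ \text{ if } P\succeq v_jA_j;\tag{3}$$
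$$\tau(P+\mathcal A(v))^\top v\ \le\ \operatorname{ldet}(P+\mathcal A(v))-\operatorname{ldet}P\ \le\ \tau(P)^\top v\quad\text{ if } v\ge0.\tag{4}$$
The middle term of (4) equals $\int_0^1\tau(P+\alpha\mathcal A(v))^\top v\,d\alpha$, so it is nonincreasing in $P$.

We also use the divergences
$$\mathcal B(P',P):=P^{-1}\bullet P'-m-\operatorname{ldet}P'+\operatorname{ldet}P,\qquad \mathrm{KL}(w,z):=\sum_{j=1}^{2n}w_j\log\frac{w_j}{z_j}.$$

The algorithm maintains a primal point $(x,Y)$, a mirror iterate $z\in\mathcal P$, and a weight $t>0$. An iteration first rebalances $x$, then computes a dual matrix $\Theta$, and finally updates $x$, $Y$ and $z$. We begin with the inequality on which the analysis rests.

### 2.1 A curvature inequality

**Lemma 1.** *Let $P_0\succ0$, $z>0$, $Q\succeq\mathcal A(z)$ and $0<\theta<1$. Let $P:=(1-\theta)P_0+\theta Q$. If $|h|\le z$, then*
$$\mathcal B(P+\theta\mathcal A(h),P)\ \le\ (1-\theta)\,\mathcal B(P_0,P)+\frac{\theta^2}{1-\theta}\sum_j\tau_j(P_0)\frac{h_j^2}{z_j}.$$

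*Proof.* The statement is invariant under congruence, so we assume that $P=I$. Let $R:=\theta Q=I-(1-\theta)P_0$, so that $0\preceq R\prec I$. Write $R=UU^\top$ with $U=[U_0\ U_1\cdots U_{2n}]$, where
$$U_0U_0^\top=\theta(Q-\mathcal A(z)),\qquad U_jU_j^\top=\theta z_jA_j\quad(j\ge1).$$
Let $\rho$ be the diagonal matrix with entry $0$ for each column of $U_0$ and entry $h_j/z_j$ for each column of $U_j$. Then $\rho^2\preceq I$, and $E:=\theta\mathcal A(h)=U\rho U^\top\succeq-R$. Therefore
$$\mathcal B(I+E,I)=\int_0^1\alpha\operatorname{Tr}\big((I+\alpha E)^{-1}E^2\big)\,d\alpha\ \le\ \int_0^1\alpha\operatorname{Tr}\big((I-\alpha R)^{-1}E^2\big)\,d\alpha .$$

Let $W:=U^\top U$ and $f_\alpha(\lambda):=\lambda/(1-\alpha\lambda)$. The last trace equals $\operatorname{Tr}(f_\alpha(W)\rho W\rho)$. Let $\lambda_b$ be the eigenvalues of $W$, and let $\rho_{bc}$ be the entries of $\rho$ in an orthonormal eigenbasis. Because $f_\alpha$ is increasing,
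$$\operatorname{Tr}(Wf_\alpha(W)\rho^2)-\operatorname{Tr}(f_\alpha(W)\rho W\rho)=\tfrac12\sum_{b,c}\rho_{bc}^2(\lambda_b-\lambda_c)\big(f_\alpha(\lambda_b)-f_\alpha(\lambda_c)\big)\ge0 .$$
Integrating over $\alpha$ gives
$$\mathcal B(I+E,I)\le\operatorname{Tr}(\psi(W)\rho^2),\qquad\text{where }\psi(\lambda):=-\lambda-\log(1-\lambda).$$

Next, let $\chi(\lambda):=\theta-\lambda-(1-\theta)\log\frac{1-\lambda}{1-\theta}$. Then $\chi\ge0$ on $[0,1)$, and $\operatorname{Tr}\chi(R)=(1-\theta)\mathcal B(P_0,I)$. Using $-(1-\theta)\log(1-\theta)\le\theta$, we have
$$\psi(\lambda)-\chi(\lambda)=-\theta\log(1-\lambda)-\theta-(1-\theta)\log(1-\theta)\le\frac{\theta\lambda}{1-\lambda}.$$
So $\omega(\lambda):=\max\{0,\psi(\lambda)-\theta\lambda/(1-\lambda)\}$ satisfies $0\le\omega\le\chi$ and $\omega(0)=0$. Because $\rho^2\preceq I$,
$$\operatorname{Tr}(\psi(W)\rho^2)\le\operatorname{Tr}\omega(W)+\theta\operatorname{Tr}\big(W(I-W)^{-1}\rho^2\big).$$
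The matrices $W$ and $R$ have the same nonzero eigenvalues, so $\operatorname{Tr}\omega(W)=\operatorname{Tr}\omega(R)\le\operatorname{Tr}\chi(R)$. Finally, $W(I-W)^{-1}=U^\top P_0^{-1}U/(1-\theta)$, and its $j$-th diagonal block has trace $\theta z_j\tau_j(P_0)/(1-\theta)$. ∎

Lemma 1 does not require $Q$ to be comparable to $P_0$. This matters because the mirror iterate of an accelerated method can be far from the primal iterate.

### 2.2 Rebalance $x$

To use Lemma 1, we need a bound on $\tau(P_0)$. We can enforce one without lowering the objective value.

**Lemma 2.** *Let $x\in\mathcal P$ be positive, and let $Y\in\mathcal Y$. With $O(\log(1/\min_jx_j))$ gradient evaluations, we can find $\hat x\in\mathcal P$ such that*
$$\Phi(\hat x,Y)\ge\Phi(x,Y),\qquad\tau(M(\hat x)+Y)\le11L\,\mathbf e,\qquad\min_j\hat x_j\ge\min_jx_j .$$

*Proof.* Start with $v:=x$. In each round, double every $v_j$ for which $\tau_j(M(v)+Y)>8L$, and stop when there is none. By (3), a coordinate is doubled only while it is below $1/8$. By (2), a coordinate that is skipped once is never doubled afterward. This bounds the number of rounds.

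A round at most doubles $M(v)+Y$. So, by (2) and (4), it raises the log-determinant by at least $4L$ times the mass added. Let $\delta:=\mathbf e^\top(v-x)$ be the total mass added.

At most one coordinate of each pair has changed, and it ends below $1/4$. For each changed $j$, set $\hat x_j:=v_j$ and $\hat x_{j'}:=1-v_j>3/4$. Keep the other pairs as in $x$. Then $\frac34v\le\hat x\le v$, so $\tau(M(\hat x)+Y)\le\frac{32}3L\,\mathbf e$, and the least component has not decreased.

By (3) and (4), passing from $v$ to $\hat x$ lowers the log-determinant by at most $\frac43L\delta$. A convex function on $[0,1]$ whose values differ by at most $L$ has slope at most $\frac43L$ on $[0,\frac14]$. Hence $\varphi(\hat x)\le\varphi(x)+\frac43L\delta$. The net gain is at least $(4-\frac83)L\delta\ge0$. ∎

### 2.3 Update $\Theta$

Now suppose that $x$ has been rebalanced, and let $P_0:=M(x)+Y$. We set
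$$a:=\min\Big\{t,\ \sqrt{t/(1200L)}\Big\},\qquad\theta:=\frac a{t+a},\qquad\text{so that }\ \theta\le\tfrac12\ \text{ and }\ a\theta L\le\tfrac1{1200}.\tag{5}$$
Let $Y_z:=0$ if $\mathcal Y=\{0\}$, and let $Y_z:=\theta^{-1}\big(I-(1-\theta)P_0-\theta M(z)\big)_+$ otherwise. We define
$$Q:=M(z)+Y_z,\qquad P:=(1-\theta)P_0+\theta Q,\qquad\bar\tau:=\tau(P).$$
In both cases, $P^{-1}$ is admissible, and
$$P^{-1}\bullet Y_z=\operatorname{Tr}Y_z,\qquad\bar\tau\le22L\,\mathbf e.\tag{6}$$

For $g\in\mathbb R^{2n}$, let
$$H_g(w):=a\,g^\top w-a\,\varphi(w)-\mathrm{KL}(w,z),\qquad r(g):=\operatorname*{argmax}_{w\in\mathcal P}H_g(w).$$
This maximization splits into $n$ strictly concave univariate problems, which have closed-form solutions when $\varphi$ is linear. The vector $r(g)$ is positive. Its component $r_j(g)$ depends only on $g_j$ and $g_{j'}$, and it is nondecreasing in $g_j$.

An ordinary mirror step would move to $r(\bar\tau)$, but some components of this vector may be too large for Lemma 1. We therefore run the following loop.

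1. Let $J:=\{j: r_j(\bar\tau)>\frac32z_j\}$. Set $d_j:=z_j/2$ for $j\in J$, and $d_j:=0$ otherwise. Set $g:=\bar\tau$.
2. Compute $\sigma:=\tau(P+4\theta\mathcal A(d))$. Let $\hat\sigma$ agree with $\sigma$ on $J$ and with $\bar\tau$ elsewhere.
3. For every $j\in J$ with $r_j(\hat\sigma)>z_j+d_j$, set $g_j:=\sigma_j$ and double $d_j$. If there was such a $j$, return to step 2.

The set $J$ contains at most one index of each pair. With the final $d$ and $g$, we define
$$\Theta:=(P+4\theta\mathcal A(d))^{-1},$$
which is admissible because $\Theta\preceq P^{-1}$. We also define $\tilde w\in\mathcal P$. It agrees with $r(g)$ on the pairs that do not meet $J$, and
$$\tilde w_j:=\min\{r_j(g),\,z_j+d_j\},\qquad\tilde w_{j'}:=1-\tilde w_j\qquad(j\in J).$$

**Lemma 3.** *The loop ends after $O(\log(1/\min_jz_j))$ rounds, and then the following hold.*

*(i) We have $g\le\bar\tau$, with equality outside $J$. For $j\in J$, we have $\tilde w_j-z_j\ge\frac12\max\{z_j,d_j\}$. For $j\notin J$, we have $\tilde w_j\le\frac32z_j$.*

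*(ii) $\max_{w\in\mathcal P}H_\sigma(w)\le H_g(\tilde w)$.*

*(iii) Let $v_j:=\tilde w_j-\frac32z_j$ for $j\in J$, and $v_j:=0$ otherwise. Then*
$$\operatorname{ldet}(P+2\theta\mathcal A(v))-\operatorname{ldet}P\ge2\theta\,g^\top v .$$

*Proof.* As $d$ increases, $\sigma$ decreases by (2), while $\hat\sigma_{j'}=\bar\tau_{j'}$ stays fixed for $j\in J$. So an index that is skipped once is never doubled afterward. An index is doubled only while $d_j<1$, which bounds the number of rounds. At the end, we have $\sigma\le\hat\sigma\le g\le\bar\tau$.

(i) Let $j\in J$. If $j$ was never doubled, then $\tilde w_j=z_j+d_j=\frac32z_j$. Otherwise $d_j\ge z_j$, and the last doubling of $j$ shows that $r_j(g)>z_j+d_j/2$. Now let $j\notin J$. Either $\tilde w_j=r_j(\bar\tau)\le\frac32z_j$, or $j'\in J$ and $\tilde w_j<z_j$.

(ii) By concavity within each pair, $\tilde w$ maximizes $H_g$ over $\{w\in\mathcal P: w_j\le z_j+d_j\text{ for } j\in J\}$. By the stopping rule, $r(\hat\sigma)$ belongs to this set. Because all points of $\mathcal P$ are nonnegative,
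$$\max H_\sigma\le\max H_{\hat\sigma}=H_{\hat\sigma}(r(\hat\sigma))\le H_g(r(\hat\sigma))\le H_g(\tilde w).$$

(iii) Let $d^0,\dots,d^N$ be the successive values of $d$. Let $v^l$ equal $\min\{\tilde w-z,d^l\}-d^0$ on $J$, and zero elsewhere. Then $0=v^0\le v^1\le\dots\le v^N=v$. The difference $v^l-v^{l-1}$ is supported on the indices doubled in round $l$, and $2v^l\le2d^l\le4d^{l-1}$. For each such index $j$, (2) gives
$$\tau_j(P+2\theta\mathcal A(v^l))\ge\tau_j(P+4\theta\mathcal A(d^{l-1}))\ge g_j,$$
because the final $g_j$ was recorded in round $l$ or later. We apply the first inequality of (4) to each increment and add. ∎

### 2.4 Update $x$, $Y$ and $z$

We set
$$x^+:=(1-\theta)x+\theta\tilde w,\qquad Y^+:=(1-\theta)Y+\theta Y_z,\qquad z^+:=r(\sigma),\qquad t^+:=t+a .$$

**Proposition 4.** *For every $w\in\mathcal P$,*
$$a\,G_\Theta(w)\le t^+\Phi(x^+,Y^+)-t\,\Phi(x,Y)+\mathrm{KL}(w,z)-\mathrm{KL}(w,z^+).$$

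*Proof.* Let
$$\Lambda:=\operatorname{ldet}P-m+P^{-1}\bullet A_0+g^\top\tilde w-\varphi(\tilde w).$$
We compare both the primal value and the dual value with $\Lambda$.

*The primal value.* Write $\tilde w-z=p+v-q$, where $q:=\max\{z-\tilde w,0\}$ and $v$ is as in Lemma 3(iii). By Lemma 3(i), we have $0\le p\le z/2$ and $0\le q\le z$. The supports of $p$ and $q$ are disjoint, and $q$ vanishes on $J$.

The new matrix is $P^+:=M(x^+)+Y^+=P+\theta\mathcal A(p+v-q)$. By concavity,
$$\operatorname{ldet}P^+\ge\tfrac12\operatorname{ldet}(P+\theta\mathcal A(2p-q))+\tfrac12\operatorname{ldet}(P+\theta\mathcal A(2v-q)).$$
The middle term of (4) is nonincreasing in $P$, so Lemma 3(iii) gives
$$\operatorname{ldet}(P+\theta\mathcal A(2v-q))\ge\operatorname{ldet}(P-\theta\mathcal A(q))+2\theta\,g^\top v .$$
We apply Lemma 1 with $h=2p-q$ and with $h=-q$, using $\tau(P_0)\le11L\,\mathbf e$ and $\theta\le\frac12$. With $S:=\sum_j(2p_j^2+q_j^2)/z_j$, we obtain
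$$\operatorname{ldet}P^+\ge\operatorname{ldet}P-(1-\theta)\mathcal B(P_0,P)+\theta\,\bar\tau^\top(p-q)+\theta\,g^\top v-22L\theta^2S .$$
By Lemma 3(i), $\bar\tau^\top(p-q)+g^\top v\ge g^\top(\tilde w-z)$. Also, $(1-\theta)P_0=P-\theta Q$ gives
$$\operatorname{ldet}P-(1-\theta)\mathcal B(P_0,P)=(1-\theta)\operatorname{ldet}P_0+\theta\big(\operatorname{ldet}P-m+P^{-1}\bullet Q\big).$$
By (6), we have $P^{-1}\bullet Q\ge P^{-1}\bullet A_0+g^\top z+\operatorname{Tr}Y_z$. We subtract $\operatorname{Tr}Y^++\varphi(x^+)$, use the convexity of $\varphi$, and multiply by $t^+=a/\theta$. The result is
$$t^+\Phi(x^+,Y^+)\ge t\,\Phi(x,Y)+a\Lambda-22\,a\theta L\,S.\tag{7}$$

*The dual value.* The function $H_\sigma+\mathrm{KL}(\cdot,z^+)$ is concave, and at $z^+$ it has the same directional derivatives along $\mathcal P$ as $H_\sigma$. So it is maximized at $z^+$. Together with Lemma 3(ii), this gives
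$$a\,\sigma^\top w-a\,\varphi(w)\le H_g(\tilde w)+\mathrm{KL}(w,z)-\mathrm{KL}(w,z^+).$$
We have $\Theta\bullet M(w)\le P^{-1}\bullet A_0+\sigma^\top w$. By (4) and (6), we also have $-\operatorname{ldet}\Theta\le\operatorname{ldet}P+88\,\theta L\,\mathbf e^\top d$. Hence
$$a\,G_\Theta(w)\le a\Lambda+88\,a\theta L\,\mathbf e^\top d-\mathrm{KL}(\tilde w,z)+\mathrm{KL}(w,z)-\mathrm{KL}(w,z^+).\tag{8}$$

*The error terms.* By (5), (7) and (8), it remains to show that
$$22S+88\,\mathbf e^\top d\le1200\,\mathrm{KL}(\tilde w,z).$$
We have $\mathrm{KL}(\tilde w,z)=\sum_jK_j$, where $K_j:=z_j\,\eta(\tilde w_j/z_j)$ and $\eta(u):=u\log u-u+1$. From $\eta''(u)=1/u$, we get $\eta(u)\ge(u-1)^2/3$ on $[0,\frac32]$. By convexity, it follows that $\eta(u)\ge(u-1)/6$ for $u\ge\frac32$.

An index $j\notin J$ contributes at most $44(\tilde w_j-z_j)^2/z_j\le132K_j$ to the left side. By Lemma 3(i), an index $j\in J$ contributes
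$$11z_j+88d_j\le198(\tilde w_j-z_j)\le1188K_j .\qquad∎$$

### 2.5 Convergence

The input is a positive integer $k$ and a point $z^0\in\mathcal P$ with least component $\zeta>0$. Let
$$k_0:=\big\lceil\log_2\big(m\log(1/\zeta)+n\big)\big\rceil,\qquad K:=k_0+k,\qquad\beta:=\frac1{4nK}.$$
We start from $x=z=z^0$, from the optimal $Y$ for $z^0$, and from $t=t_0:=2^{-k_0}/(1200L)$. We run $K$ iterations. After each one, the next mirror iterate is $(1-2\beta)z^++\beta\mathbf e$, a safeguard familiar from [14]. We return the last $(x,Y)$, and the average $\bar\Theta$ of the matrices $\Theta$ with weights $a$.

**Theorem 5.** *Let $\ell:=\log(2mnk/\zeta)$. The algorithm performs $k+O(\ell)$ iterations. Each uses $O(\ell)$ gradient evaluations and at most one eigendecomposition. The matrix $\bar\Theta$ is admissible, and*
$$G_{\bar\Theta}(w)\le\Phi(x,Y)+\frac{10800\,L\,\big(\mathrm{KL}(w,z^0)+2\big)}{k^2}\qquad\text{for all } w\in\mathcal P.\tag{9}$$
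*Moreover, $x\ge\xi\mathbf e$, where $\xi:=\zeta\,2^{-k_0}(k+1)^{-2}$.*

*Proof.* Let $u:=1200Lt$. By (5), $u$ doubles in each of the first $k_0$ iterations, after which it equals $1$. From then on $u^+=u+\sqrt u$, so $\sqrt u$ grows by between $\frac13$ and $1$ per iteration. The final weight $t_K$ therefore satisfies
$$t_K-t_0\ge\frac{k^2}{10800L},\qquad\frac{t_K}{t_0}\le2^{k_0}(k+1)^2 .$$

We have $x^+\ge(t/t^+)x$, and rebalancing does not lower the least component. So $x\ge\xi\mathbf e$ throughout. Also, $z\ge\min\{\zeta,\beta\}\mathbf e$ throughout. Thus the loops of Lemmas 2 and 3 have $O(\ell)$ rounds.

The safeguard increases $\mathrm{KL}(w,\cdot)$ by at most $-n\log(1-2\beta)\le1/K$. Rebalancing does not decrease $\Phi$, and $G_\Theta(w)$ is convex in $\Theta$. Let $\Phi_0$ and $\Phi_K$ be the first and last objective values. Summing Proposition 4 over the iterations, we get
$$(t_K-t_0)\big(G_{\bar\Theta}(w)-\Phi_K\big)\le t_0(\Phi_K-\Phi_0)+\mathrm{KL}(w,z^0)+1 .$$
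Finally, $M(x)+Y\preceq(M(z^0)+Y)/\zeta$, and the initial $Y$ is optimal for $z^0$. So $\Phi_K-\Phi_0\le m\log(1/\zeta)+nL\le1/t_0$. ∎

By (1), inequality (9) bounds the primal error, and $\bar\Theta$ certifies that bound.

## 3 The 0/1 D-optimality Problem

From now on, we identify $x\in[0,1]^n$ with $(x,\mathbf e-x)\in\mathcal P$. Unless stated otherwise, $\mathcal Y=\{0\}$, and the matrices $A_j$ that we do not specify are zero.

### 3.1 Designs on the simplex

We first omit the upper bounds on the variables. For $n\ge2$ and $A_1,\dots,A_n\in\mathbb S^m_+$ with a positive-definite sum, we consider
$$\max\Big\{\operatorname{ldet}\Big(\sum_ix_iA_i\Big)\ :\ \mathbf e^\top x=1,\ x\ge0\Big\}.\tag{S}$$
Rank-one matrices give continuous D-optimal design. Diagonal matrices give Poisson likelihood maximization and the log-optimal portfolio problem.

**Corollary 6.** *Let $\ell:=\log(2mnk)$. With $O((k+\ell)\ell)$ gradient evaluations, we can find a feasible $\hat x$ for (S) and a matrix $\Theta\succ0$ such that*
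$$\max_i\Theta\bullet A_i-\operatorname{ldet}\Theta-m\ \le\ \operatorname{ldet}\Big(\sum_i\hat x_iA_i\Big)+\frac{10800\,m(\log n+3)}{k^2}.$$
*The left side is an upper bound for (S). In particular, $\tilde O(\sqrt{m/\varepsilon})$ gradient evaluations give accuracy $\varepsilon$.*

*Proof.* We apply Theorem 5 with $\varphi_i(x_i):=mx_i$, $L:=m$ and $z^0_i:=1/n$. If $w$ is the $i$-th unit vector, then $\mathrm{KL}(w,z^0)\le\log n+1$, and $G_\Theta(w)=\Theta\bullet A_i-\operatorname{ldet}\Theta-2m$. Let $\hat x:=x/\mathbf e^\top x$. From $\log u\le u-1$, we get $\Phi(x,0)\le\operatorname{ldet}(\sum_i\hat x_iA_i)-m$. The result now follows from (1) and (9). ∎

The point $\hat x$ is computed only from gradients of the objective of (S) at positive vectors. Next, we show that no deterministic method of this kind has a better rate. We use the classical device of a chain that is revealed one link per query (see [21, Section 2.1]), adapted to nonnegative data.

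**Theorem 7.** *Let $k\ge1$, let $n:=(k+2)^2$, and let $m$ be a multiple of $2k+4$. Consider a deterministic method that queries the value and gradient of the objective of (S) at $k$ positive vectors, and then returns a feasible point. There is an instance with diagonal $A_i$ on which its error is at least $m/(32(k+2)^2)$.*

*Proof.* Repeating every diagonal entry equally often multiplies $m$ and the objective by the same factor. So we assume that $m=2k+4$. Split the indices into groups $I_0,\dots,I_{k+1}$ of size $k+2$. We will choose $b\in[-1,1]^n$ such that $b=\mathbf e$ on $I_0$, and every group contains an index with $b_i=1$. Let
$$\mu_l:=(k+2)\sum_{i\in I_l}x_i,\qquad\nu_l:=(k+2)\sum_{i\in I_l}b_ix_i .$$
Let $M(x)$ be the diagonal matrix with entries $\mu_0$, $\mu_{k+1}$ and
$$y_l^\pm:=\tfrac12(\mu_l+\mu_{l+1})\pm\tfrac12(\nu_l-\nu_{l+1}),\qquad l=0,\dots,k .$$
These are nonzero linear forms with nonnegative coefficients, so they define an instance of (S). Placing mass $1/(k+2)$ on an index with $b_i=1$ in each group gives $M(x)=I$. Thus the optimal value is at least $0$.

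We regard the returned point as query $k+1$. On receiving query $l$, we choose $b$ on $I_l$ to be nonzero and orthogonal to the restrictions of queries $1,\dots,l$. We scale it so that an entry of greatest magnitude equals $1$. In the resulting instance, query $l$ has $\nu_j=0$ for all $j\ge l$. Hence $y_j^+=y_j^-$ for $j\ge l$, and the partial derivative of the objective with respect to $\nu_j$ vanishes for $j>l$. The answer to query $l$ therefore depends only on the part of $b$ already chosen, so the construction is consistent.

At the returned point, $\nu_{k+1}=0$ and $\nu_0=\mu_0$, so
$$\mu_0-\sum_ly_l^++\sum_ly_l^-=0.$$
The same signed sum of ones equals $1$. So the diagonal entries $y_1,\dots,y_m$ of $M(x)$ satisfy $\sum_j|y_j-1|\ge1$. They also satisfy $\sum_jy_j=2\sum_l\mu_l=m$, and hence $\sum_j(1-y_j)_+\ge\frac12$. Therefore
$$\operatorname{ldet}M(x)=\sum_j(\log y_j-y_j+1)\le-\tfrac12\sum_j(1-y_j)_+^2\le-\frac1{8m}=-\frac m{32(k+2)^2}.\qquad∎$$

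### 3.2 An algorithm for the natural bound

Each remaining relaxation maximizes a concave function $f$ over
$$\mathcal X:=\{x\in[0,1]^n:\mathbf e^\top x=s\},$$
where $s$ is an integer with $0<s<n$. By *solving it to accuracy $\varepsilon$*, we mean finding $\hat x\in\mathcal X$ and a number $U$ with $\max_{\mathcal X}f\le U\le f(\hat x)+\varepsilon$.

Let $\bar s:=\min\{s,n-s\}$. For $z^0:=(s/n)\mathbf e$ and every $w\in\mathcal X$, we have
$$\mathrm{KL}(w,z^0)\le s\log\frac ns+(n-s)\log\frac n{n-s}\le\bar s\Big(1+\log\frac n{\bar s}\Big).\tag{10}$$

We dualize the equation $\mathbf e^\top x=s$ and search over its multiplier. The following lemma is a standard use of accuracy certificates [20].

**Lemma 8.** *Let $\Pi$ be an interval or a rectangle of diameter $\Delta$. Let $\mathcal L(x,\pi)$ be concave in $x$, and convex and differentiable in $\pi\in\Pi$, with partial derivatives in $\pi$ of magnitude at most $n$. Suppose that, given $\pi$, a subroutine returns $x$ and a number $U\le\mathcal L(x,\pi)+\varepsilon/2$. Then $O(\log(2+n\Delta/\varepsilon))$ calls yield a convex combination $\bar x$ of the returned points such that*
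$$\min_{\pi\in\Pi}\mathcal L(\bar x,\pi)\ge U-\varepsilon,$$
*where $U$ is the least returned number.*

*Proof.* We maintain a region, initially $\Pi$. At its centroid $\pi_l$, we call the subroutine to get $x^l$, and we set $g_l:=\nabla_\pi\mathcal L(x^l,\pi_l)$. If $g_l=0$, we return $x^l$. Otherwise, we discard the points with $g_l^\top(\pi-\pi_l)>0$. By Grünbaum's theorem [12], a halfspace bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of the volume.

Let $\alpha:=\min\{1,\varepsilon/(4n\Delta)\}$. We stop when less than a fraction $\alpha^2$ of the volume remains. For each $\pi\in\Pi$, some point of $\pi+\alpha(\Pi-\pi)$ has then been discarded. So $\max_lg_l^\top(\pi-\pi_l)\ge-\varepsilon/2$.

By linear-programming duality, we can find convex weights $c_l$ such that $\sum_lc_l\,g_l^\top(\pi-\pi_l)\ge-\varepsilon/2$ on all of $\Pi$. For $\bar x:=\sum_lc_lx^l$, we have
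$$\mathcal L(\bar x,\pi)\ge\sum_lc_l\,\mathcal L(x^l,\pi)\ge\sum_lc_l\,\mathcal L(x^l,\pi_l)-\varepsilon/2\ge U-\varepsilon .\qquad∎$$

Given design points $v_1,\dots,v_n\in\mathbb R^m$, the *natural bound* is
$$\max\Big\{f(x):=\operatorname{ldet}\Big(A_0+\sum_ix_iv_iv_i^\top\Big)\ :\ x\in\mathcal X\Big\}.\tag{$\mathcal N$}$$
We assume that the matrix is positive definite at $x=\mathbf e$. At the root of a B&B tree, $A_0=0$ and $s\ge m$. In a subproblem, $A_0\succeq0$ accounts for the points already selected.

**Theorem 9.** *We can solve $(\mathcal N)$ to accuracy $\varepsilon$ with $\tilde O\big(\sqrt{\max\{m,s\}/\varepsilon}\big)$ gradient evaluations.*

*Proof.* Let $\mathcal L(x,\mu):=f(x)-\mu(\mathbf e^\top x-s)$ and $\Pi:=[0,m/s]$. For a given $\mu$, we apply Theorem 5 with
$$A_i:=v_iv_i^\top,\qquad\varphi_i(x_i):=\mu x_i,\qquad L:=\max\{1,m/s\},\qquad z^0:=(s/n)\mathbf e .$$
By (10), some $k=\tilde O(\sqrt{\max\{m,s\}/\varepsilon})$ makes the error in (9) at most $\varepsilon/2$ for every $w\in\mathcal X$. For these $w$,
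$$f(w)\le G_{\bar\Theta}(w)+\mu s\le\mathcal L(x,\mu)+\varepsilon/2=:U .$$
So $U$ is a valid upper bound, and we have a subroutine as in Lemma 8. It remains to turn the resulting $\bar x$ into a point $\hat x\in\mathcal X$ with $f(\hat x)\ge\min_\mu\mathcal L(\bar x,\mu)$.

Let $\delta:=\mathbf e^\top\bar x-s$. If $\delta\le0$, we increase components of $\bar x$, which does not lower $f$. If $\delta>0$, we multiply $\bar x$ by $s/(s+\delta)$, which lowers $f$ by at most $m\log(1+\delta/s)\le(m/s)\delta$. ∎

## 4 The Maximum-Entropy Sampling Problem

Let $C\in\mathbb S^n_+$ have rank at least $s$. MESP asks for an order-$s$ principal submatrix of $C$ with the greatest log-determinant. We treat three of its relaxations by following the proof of Theorem 9. For each one, we specify $\mathcal L$ and $\Pi$, the instance of (P) that serves as the subroutine, and the passage from $\bar x$ to a feasible point.

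### 4.1 An algorithm for the linx bound

For $\gamma>0$, the *linx bound* [2] is
$$\max\Big\{f(x):=\tfrac12\big(\operatorname{ldet}(\gamma C\operatorname{Diag}(x)C+\operatorname{Diag}(\mathbf e-x))-s\log\gamma\big)\ :\ x\in\mathcal X\Big\}.\tag{linx}$$

**Theorem 10.** *For every $\gamma>0$, we can solve (linx) to accuracy $\varepsilon$ with $\tilde O(\sqrt{n/\varepsilon})$ gradient evaluations.*

*Proof.* We work with $2f$. Let $\mathcal L(x,\mu):=2f(x)-\mu(\mathbf e^\top x-s)$ and $\Pi:=[-n/(n-s),\,n/s]$. For a given $\mu$, this is, up to a constant, the objective of (P) with
$$A_i:=\gamma\,C_{\cdot i}C_{\cdot i}^\top,\qquad A_{n+i}:=\mathbf e_i\mathbf e_i^\top,\qquad\varphi_i(x_i):=\mu x_i,\qquad L:=n/\bar s .$$
Here $C_{\cdot i}$ is column $i$ of $C$, and $\mathbf e_i$ is the $i$-th unit vector. By (10), we have $L(\mathrm{KL}(w,z^0)+2)=O(n\log n)$ on $\mathcal X$. So $k=\tilde O(\sqrt{n/\varepsilon})$ suffices for the subroutine.

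If $\mathbf e^\top\bar x=s+\delta$ with $\delta\ge0$, we multiply $\bar x$ by $s/(s+\delta)$. The new matrix is at least this multiple of the old one, so $2f$ drops by at most $n\delta/s$. If $\mathbf e^\top\bar x=s-\delta$, we multiply $\mathbf e-\bar x$ by $(n-s)/(n-s+\delta)$, and $2f$ drops by at most $n\delta/(n-s)$. In both cases, $2f(\hat x)\ge\min_\mu\mathcal L(\bar x,\mu)$. ∎

### 4.2 An algorithm for the factorization bound

Let $m:=\operatorname{rank}C$, and write $C=FF^\top$ with $F\in\mathbb R^{n\times m}$. Suppose that $Z\in\mathbb S^m_+$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_0:=+\infty$. By [22, Lemma 13], there is a unique integer $i$ with $0\le i<s$ such that
$$\lambda_i>\bar\lambda:=\frac1{s-i}\sum_{j>i}\lambda_j\ge\lambda_{i+1}.$$
We define $\Gamma_s(Z):=\sum_{j=1}^i\log\lambda_j+(s-i)\log\bar\lambda$. The *factorization bound* is
$$\max\{f(x):=\Gamma_s(Z(x)):x\in\mathcal X\},\qquad Z(x):=F^\top\operatorname{Diag}(x)F.\tag{DDFact}$$
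We connect it with (P) through the function
$$\Psi(Z,u):=\max_{Y\succeq0}\{\operatorname{ldet}(e^uZ+Y)-\operatorname{Tr}Y\}+m-s-su .$$

**Lemma 11.** *The function $\Psi$ is concave and nondecreasing in $Z$, and it is convex in $u$, with*
$$\frac{\partial\Psi}{\partial u}=\sum_j\min\{1,e^u\lambda_j\}-s .$$
*If $\operatorname{rank}Z\ge s$, then $\Gamma_s(Z)=\min_u\Psi(Z,u)$, and the minimum is attained at $u=-\log\bar\lambda$.*

*Proof.* Concavity and monotonicity in $Z$ follow from the definition. As noted after (1), an optimal $Y$ is $(I-e^uZ)_+$. So
$$\Psi(Z,u)=\sum_jh(e^u\lambda_j)-s-su,$$
where $h(y):=y$ for $y\le1$, and $h(y):=1+\log y$ for $y\ge1$. This gives the derivative, which is nondecreasing in $u$.

At $u=-\log\bar\lambda$, the derivative is $i+(s-i)-s=0$. The value there is
$$\sum_{j=1}^i(1+u+\log\lambda_j)+(s-i)-s-su=\Gamma_s(Z).\qquad∎$$

**Theorem 12.** *We can solve (DDFact) to accuracy $\varepsilon$ with $\tilde O(\sqrt{s/\varepsilon})$ gradient evaluations and eigendecompositions of order $\operatorname{rank}C$.*

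*Proof.* Let $\mathcal L(x;\mu,u):=\Psi(Z(x),u)-\mu(\mathbf e^\top x-s)$. For given $\mu\in[0,1]$ and $u$, we apply Theorem 5 with
$$\mathcal Y:=\mathbb S^m_+,\qquad A_i:=e^uF_{i\cdot}^\top F_{i\cdot},\qquad\varphi_i(x_i):=\mu x_i,\qquad L:=1,$$
where $F_{i\cdot}$ is row $i$ of $F$. By Lemma 11, we have $f(w)\le\mathcal L(w;\mu,u)$ on $\mathcal X$. So, by (1), (9) and (10), some $k=\tilde O(\sqrt{s/\varepsilon})$ gives a subroutine that returns valid upper bounds.

Neither this $k$ nor the number $\xi$ of Theorem 5 depends on $(\mu,u)$. Let $u_0$ minimize $\Psi(Z(\mathbf e),\cdot)$. We apply Lemma 8 with
$$\Pi:=[0,1]\times[u_0,\ u_0+\log(1/\xi)].$$
The resulting point satisfies $\xi Z(\mathbf e)\preceq Z(\bar x)\preceq Z(\mathbf e)$. Hence the derivative of $\Psi(Z(\bar x),\cdot)$ is nonpositive at $u_0$ and nonnegative at $u_0+\log(1/\xi)$. It follows that
$$\min_\Pi\mathcal L(\bar x;\cdot)=f(\bar x)-\max\{0,\mathbf e^\top\bar x-s\}.$$
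The function $\Gamma_s$ is nondecreasing, and $\Gamma_s(cZ)=\Gamma_s(Z)+s\log c$. So we obtain $\hat x$ as in the proof of Theorem 9. ∎

### 4.3 An algorithm for the NLP bound

Let $\gamma>0$, and let $d,p\in\mathbb R^n$ be positive, with $D:=\operatorname{Diag}(d)\succeq C$. The *NLP bound* [3] is the maximum over $\mathcal X$ of
$$f(x):=\operatorname{ldet}\Big(\operatorname{Diag}((\gamma d)^x)+\gamma\operatorname{Diag}(x^{p/2})(C-D)\operatorname{Diag}(x^{p/2})\Big)-s\log\gamma.\tag{NLP}$$
Let $c_i:=\log(\gamma d_i)$. We assume the usual conditions for concavity (see [11, Section 3.5]), which can be written as
$$p_i\ge1,\qquad p_i-\sqrt{p_i}\ge c_i\qquad(i=1,\dots,n).\tag{11}$$
Let $\kappa:=\max_i(p_i+|c_i|)$. The customary $p$ is the least vector satisfying (11), and then $\kappa=O(1+\max_i|c_i|)$.

The next lemma extends a reformulation that is given in [23] for $c=0$ and $p=\mathbf e$.

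**Lemma 13.** *Let $B:=(I-D^{-1/2}CD^{-1/2})^{1/2}$ and $\psi_i(y):=1-y^{p_i}e^{c_i(1-y)}$. Then*
$$f(x)=\operatorname{ldet}\Big(I-B^2+\sum_i\psi_i(x_i)B_{\cdot i}B_{\cdot i}^\top\Big)+c^\top x-s\log\gamma .$$
*Each $\psi_i$ is concave and strictly decreasing on $[0,1]$, and $1-y\le\psi_i(y)\le\min\{1,\kappa(1-y)\}$.*

*Proof.* Let $E$ be the diagonal matrix with entries $1-\psi_i(x_i)$. Factoring $\operatorname{Diag}((\gamma d)^{x/2})$ from both sides of the matrix in (NLP) leaves $I-E^{1/2}B^2E^{1/2}$. This has the same determinant as $I-BEB$, which gives the formula.

For $\phi:=1-\psi_i$ and $0<y\le1$, we have
$$\phi'(y)=\phi(y)\,\frac{p_i-c_iy}y,\qquad\phi''(y)=\phi(y)\,\frac{(p_i-c_iy)^2-p_i}{y^2}.$$
By (11), $p_i-c_iy\ge\sqrt{p_i}$, so $\phi$ is convex and strictly increasing. The bounds follow from $\phi(0)=0$, $\phi(1)=1$ and $\phi'(1)=p_i-c_i\le\kappa$. ∎

**Theorem 14.** *We can solve (NLP) to accuracy $\varepsilon$ with $\tilde O(\kappa\sqrt{n/\varepsilon})$ gradient evaluations.*

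*Proof.* Let $s':=n-s$, $\mathcal L(x,\mu):=f(x)-\mu(\mathbf e^\top x-s)$ and $\Pi:=[-n/s'-\kappa,\ \kappa]$. By Lemma 13, $\mathcal L$ is concave in $x$.

For a given $\mu$, we state (P) in new variables $v_i$, which stand for $\psi_i(x_i)$. We take $A_0:=I-B^2\succeq0$, $A_i:=B_{\cdot i}B_{\cdot i}^\top$ and
$$\varphi_i(v_i):=\min\{(\mu-c_i)y\ :\ y\in[0,1],\ \psi_i(y)\ge v_i\}.$$
This function is zero if $\mu\ge c_i$, and it is $(\mu-c_i)\psi_i^{-1}(v_i)$ otherwise. So it is convex and continuous, and we can take $L:=n/s'+2\kappa$. We start from $z^0:=(s'/n)\mathbf e$.

Let $b:=\mu s-s\log\gamma$. For $y\in\mathcal X$, define $w$ by $w_i:=\psi_i(y_i)$. Then $f(y)\le\Phi(w,0)+b$. By Lemma 13, $\sum_iw_i\le\kappa s'$ and $\sum_i(1-w_i)\le s$, so
$$\mathrm{KL}(w,z^0)\le\kappa s'\log\frac n{s'}+s\log\frac ns\le\kappa s'\Big(1+\log\frac n{s'}\Big).$$
Hence $L(\mathrm{KL}(w,z^0)+2)=O(\kappa^2n\log n)$. With $k=\tilde O(\kappa\sqrt{n/\varepsilon})$, Theorem 5 returns $v$ such that $U:=\Phi(v,0)+b+\varepsilon/2$ is an upper bound for (NLP).

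Let $x_i$ attain the minimum that defines $\varphi_i(v_i)$. Then $\psi_i(x_i)\ge v_i$, so $\mathcal L(x,\mu)\ge\Phi(v,0)+b$. Thus we have a subroutine as in Lemma 8.

Finally, suppose that $\mathbf e^\top\bar x=s+\delta$ with $\delta\ge0$. We decrease components of $\bar x$. This does not lower the log-determinant in Lemma 13, and it lowers $c^\top x$ by at most $\kappa\delta$. If instead $\mathbf e^\top\bar x=s-\delta$, we multiply $\mathbf e-\bar x$ by $s'/(s'+\delta)$. Because $\psi_i$ is concave and $\psi_i(1)=0$, each $\psi_i(x_i)$ retains at least this fraction of its value. So $f$ drops by at most $(n/s'+\kappa)\delta$. In both cases, $f(\hat x)\ge\min_\mu\mathcal L(\bar x,\mu)$. ∎

## 5 Next steps

Our results are worst-case guarantees, and we have not tested the algorithm numerically. The constant in (5) is conservative. The inequality of Proposition 4 is separable in $w$ and can be checked during a run, so an implementation could try larger steps and fall back on (5). Also, (9) depends on the starting point mainly through $\mathrm{KL}(w,z^0)$, which gives a way to quantify warm starts within B&B.

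The instances in Theorem 7 use matrices of rank greater than one. We do not know whether the same lower bound holds for rank-one designs, or for the four B&B relaxations individually.

Finally, we have not covered the BQP bound, the remaining relaxation studied in [24]. Its variable is a positive-semidefinite matrix, while Lemmas 2 and 3 double coordinates one by one. A condition-free accelerated method for that bound would need a matrix version of these lemmas.

## References

[1] Z. Allen-Zhu, L. Orecchia. Nearly linear-time packing and covering LP solvers. *Math. Program.* 175 (2019).

[2] K. Anstreicher. Efficient solution of maximum-entropy sampling problems. *Oper. Res.* 68 (2020).

[3] K. Anstreicher, M. Fampa, J. Lee, J. Williams. Using continuous nonlinear relaxations to solve constrained maximum-entropy sampling problems. *Math. Program.* 85 (1999).

[4] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16 (2006).

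[5] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.* 42 (2017).

[6] C.-N. Chu, Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335 (2026).

[7] M. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT* (2019).

[8] F. Criado, D. Martínez-Rubio, S. Pokutta. Fast algorithms for packing proportional fairness and its dual. *NeurIPS* (2022).

[9] J. Diakonikolas, C. Li, S. Padmanabhan, C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. *NeurIPS* (2022).

[10] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194 (2022).

[11] M. Fampa, J. Lee. *Maximum-Entropy Sampling: Algorithms and Application*. Springer (2022).

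[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).

[13] F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* 79 (2021).

[14] M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.* 32 (1998).

[15] L. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21 (1996).

[16] D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159 (2016).

[17] X. Li, J. Yu, J. Jiang, J. Gao, A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082 (2026).

[18] Y. Li, W. Xie. Best principal submatrix selection for the maximum entropy sampling problem: scalable algorithms and performance guarantees. *Oper. Res.* 72 (2024).

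[19] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28 (2018).

[20] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010).

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer (2004).

[22] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC* (2015).

[23] G. Ponte, M. Fampa, J. Lee. On the relationship between MESP and 0/1 D-Opt and their upper bounds. arXiv:2511.04350 (2025).

[24] G. Ponte, M. Fampa, J. Lee, L. Xu. ADMM for 0/1 D-optimality and maximum-entropy sampling relaxations. arXiv:2411.03461 (2024).

[25] N. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS* (2001).

[26] R. Zhao, R. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.* 199 (2023).
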